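# Optimizing over Up-Monotone Convex Sets with Nearly Optimal Numbers of Queries and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that minimizes a positive linear function, to relative error $\epsilon$, over an up-monotone convex set in the positive orthant of $\mathcal R^n$ known only through a membership oracle. It makes $\tilde O(n/\epsilon^2)$ queries, and for fixed $\epsilon$ it asks them in $\tilde O(\sqrt n)$ parallel rounds. For fixed $\epsilon$ both bounds are optimal up to logarithmic factors, and the query bound remains so down to $\epsilon=n^{-1/2}$. A second algorithm attains the same query bound when the objective is any monotone norm, itself known only through a membership oracle.

## 1 INTRODUCTION.

A set $K\subseteq\mathcal R^n_+$ is *up-monotone* if $x\in K$ and $y\ge x$ imply $y\in K$. Suppose that $K$ is also closed and convex, and that $0\notin K$. We are given a membership oracle for $K$, a point $x^f\in K$ and a cost vector $c>0$. The task is to find, with probability at least $1-\kappa$, a point of $K$ whose cost is at most $1+\epsilon$ times
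$$\mathrm{OPT}=\min\{c\cdot x: x\in K\}.$$

Kannan, Mount and Tayur [10] came to this problem from the component commonality problem. There $x$ lists the stock levels of $n$ components, and $K$ consists of the stocks that meet a random demand with a prescribed probability. Membership can be tested by simulation, while gradients are much harder to obtain. Their random walk uses $\tilde O(n^7\epsilon^{-2}\log\nu)$ queries, where $\nu$ is the cost of $x^f$ divided by OPT and $\tilde O$ hides logarithmic factors. Since simulations can be run side by side, we also count *rounds*. A round is a batch of queries that depend only on the answers to earlier batches.

Later progress came from algorithms for general convex bodies. These use $\tilde O(n^5)$ queries [2], $\tilde O(n^{4.5})$ queries [9] and finally, in the work of Lee, Sidford and Vempala [13], $\tilde O(n^2)$ queries spent on a sequence of $\tilde O(n)$ cutting planes. The last is the best published bound we know for the problem above. Vempala [17] recently proved that general bodies require $\Omega(n^2/\log^2 n)$ queries, even to estimate the optimum within a factor of two. A substantially better algorithm must therefore use monotonicity.

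Two other lines of work come close. Derivative-free and parallel methods for Lipschitz functions [3, 6, 16] have bounds that depend polynomially on a Lipschitz constant. In our problem this constant can be $n$ times the optimal value, as it is for $\min_i x_i$ on the simplex. Solvers for packing and covering linear programs [5, 11, 18] achieve relative error with no such dependence, but they need access to the constraint matrix.

## 2 ALGORITHM OUTLINE AND TIME BOUNDS.

We describe $K$ by a concave homogeneous gauge function $f$. By monotonicity, the numbers $x_i\,\partial_i\ln f(x)$ form a probability distribution on the coordinates. After a small random perturbation of $x$, one coordinate can be drawn from this distribution with logarithmically many queries. We never compute a whole gradient.

The first algorithm draws about $\sqrt n$ coordinates at a time. One of two things happens.

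(i) No coordinate is drawn unusually often. Then a whole batch of samples can be used in one multiplicative update, which brings us closer to the optimal point in relative entropy.

(ii) Some coordinate is drawn unusually often. Then raising that coordinate alone increases a smoothed version of $\ln f$ by much more than it costs.

Either kind of move can undo progress made by the other. The analysis shows that these losses are small.

Throughout, $0<\epsilon\le1$, $0<\kappa\le 1/2$, and
$$\delta=\epsilon/16,\qquad L=8\ln(n/\delta).$$

**Theorem 1** *There is a randomized algorithm that always returns a point of $K$, and with probability at least $1-\kappa$ returns one of cost at most $(1+\epsilon)\mathrm{OPT}$. It makes*
$$O\!\left(\frac{nL^3}{\epsilon^2}\log\frac1\kappa+\log\log 4\nu\right)\ \text{queries}\quad\text{in}\quad O\!\left(\frac{(\sqrt{nL}+1/\epsilon)L^2}{\epsilon^2}+\log\log4\nu\right)\ \text{rounds}.$$

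The second algorithm allows a nonlinear and unknown cost, such as the largest utilization among many budgets and warehouses. Let $E^i$ be the $i$th unit vector. By a *monotone norm* we mean a convex, positively homogeneous, nondecreasing function $g$ on $\mathcal R^n_+$, with units chosen so that $1\le g(E^i)\le2$ for all $i$. The quantities OPT and $\nu$ are then defined with $g(x)$ in place of $c\cdot x$. A linear cost becomes $g(x)=\|x\|_1$ after rescaling the coordinates.

**Theorem 2** *Let $g$ be a monotone norm given only by a membership oracle for $P=\{x\ge0:g(x)\le1\}$. There is a randomized algorithm that always returns a point $x\in K$, and with probability at least $1-\kappa$ returns one with $g(x)\le(1+\epsilon)\mathrm{OPT}$. The number of queries to the two oracles is*
$$O\!\left(\frac{nL^2}{\epsilon^2}\log\frac1\kappa+\log\log4\nu\right).$$

In particular, if $K$ meets $P$, the algorithm finds a point of $K\cap(1+\epsilon)P$. This is mixed packing and covering with neither set known explicitly. Both algorithms use $O(n)$ operations on real numbers per query.

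**Theorem 3** *Let $c=\vec1$. Suppose that a randomized algorithm makes at most $Q$ queries in at most $R$ rounds. Suppose also that, on every instance with $\nu\le4n$, it returns with probability at least $2/3$ a point of $K$ of cost at most $\alpha\,\mathrm{OPT}$.*

*(a) If $\alpha=1+\epsilon$, $\epsilon\le1/32$ and $n\ge12800$, then $Q=\Omega(nm/\log m)$, where $m=\min(n,\epsilon^{-2})$.*

*(b) For every $\alpha\ge1$,*
$$Q\ge\left\lfloor \frac n{2\alpha}\right\rfloor-1\qquad\text{and}\qquad R\ge\frac{\lfloor\sqrt{n/(9\alpha)}\rfloor}{\lceil\log_2(2Q+2)\rceil}-1.$$

Thus our query bounds are optimal up to logarithmic factors for $\epsilon\ge n^{-1/2}$. For smaller $\epsilon$ the general $\tilde O(n^2)$ bound of [13] takes over, and part (a) shows that monotonicity no longer saves a power of $n$.

For fixed $\epsilon$, Theorem 1 improves on [13] by a factor of about $n$ in queries and $\sqrt n$ in rounds. By part (b), allowing polynomially many more queries could save only logarithmic factors in rounds. We do not claim that the dependence of the number of rounds on $\epsilon$ is optimal. Note that part (b) holds for every constant approximation factor, whereas the $\tilde\Omega(\sqrt n)$ bound of [3] for Lipschitz functions concerns accuracy about $n^{-1/4}$.

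Section 3 introduces the gauge function, and section 4 gives the sampling procedure. Theorem 1 is proved in section 5, which also improves the second bound of [10]. Theorem 2 is proved in section 6. The lower bounds are in the appendices.

## 3 THE GAUGE FUNCTION.

For $x>0$ let
$$f(x)=\max\{\lambda>0:x/\lambda\in K\}.$$
The maximum exists because $K$ is nonempty, closed and up-monotone, and $0\notin K$. We have $x/\lambda\in K$ exactly when $\lambda\le f(x)$. So one query compares $f(x)$ with a given number, and likewise one query to $P$ compares $g(x)$ with a given number.

The function $f$ is nondecreasing and positively homogeneous. The point $(x+y)/(f(x)+f(y))$ is a convex combination of $x/f(x)$ and $y/f(y)$. Hence $f$ is superadditive, and therefore concave. Both $f$ and $g$ are locally Lipschitz and almost everywhere differentiable on the open orthant.

**Lemma 1** *At any $u>0$ where the relevant gradient exists,*
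$$\nabla f(u)\cdot u=f(u),\qquad \nabla f(u)\cdot y\ge1\quad(y\in K),$$
$$\nabla g(u)\cdot u=g(u),\qquad \nabla g(u)\cdot y\le g(y)\quad(y\ge0).$$

**Proof** The equalities follow from homogeneity. For $y\in K$ with $y>0$, concavity gives
$$1\le f(y)\le f(u)+\nabla f(u)\cdot(y-u)=\nabla f(u)\cdot y.$$
For other $y\in K$, apply this to $y+t\vec1$ and let $t\to0$. The inequality for $g$ follows from convexity in the same way. $\square$

### 3.1 General Remarks.

We first fix the scale of $K$. A monotone norm satisfies $\|x\|_\infty\le g(x)\le2\|x\|_1$. Let $t^*=1/f(\vec1)$ and $t_0=\|x^f\|_\infty$. Then
$$t^*\le t_0\le g(x^f)=\nu\,\mathrm{OPT}\le\nu\,g(t^*\vec1)\le2n\nu t^*.$$
By doubling and then bisecting on $j$, we find the largest integer $j\ge0$ with $2^{-j}t_0\vec1\in K$ in $O(\log\log4n\nu)$ queries. We divide $K$ by $2^{-j}t_0$, so that $1\le f(\vec1)<2$. From now on,
$$\min_i x_i\le f(x)\le2\|x\|_\infty,\qquad \min_i x_i\le g(x)\le2n\|x\|_\infty. \tag{1}$$
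This is the only place where $\nu$ enters. We write $x^{opt}$ for an optimal point.

To *record* a point $v>0$ means to find, by bisection on $\ln f(v)$, a number $\hat f$ with $e^{-\delta}f(v)\le\hat f\le f(v)$, and to store $\hat f$ together with the feasible point $v/\hat f$.

Several of our tools are borrowed. Taking finite differences at a randomly perturbed point is the device of [13], and smoothing was used for parallel optimization in [6]. Coordinates of subgradients are sampled by binary search in work on submodular minimization [4]. Multiplicative updates driven by sampled coordinates appear in [8, 11], and move (i) is a batched form of the importance-weighted update of [1]. Section 6 uses Polyak's rule of switching between objective and constraint [15], with the logarithmic barrier potential known from online learning [7].

## 4 SAMPLING PROCEDURE.

### 4.1 The Smoothed Distribution.

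Let $\varphi$ be $f$ or $g$, and let $x,b>0$ be vectors. Let $\xi$ have independent coordinates, where $\xi_i\in[0,b_i]$ has density
$$\frac{L}{b_i}\cdot\frac{e^{Lt/b_i}}{e^L-1},\qquad 0\le t\le b_i. \tag{2}$$
Define
$$p_i=x_i\,\mathbf E\big[\partial_i\ln\varphi(x+\xi)\big].$$
By monotonicity and Lemma 1, for almost every $u\ge x$,
$$\nabla\ln\varphi(u)\ge0,\qquad x\cdot\nabla\ln\varphi(u)\le u\cdot\nabla\ln\varphi(u)=1. \tag{3}$$
So $p_i\ge0$ and $\sum_ip_i\le1$. A *sample for $(\varphi,x,b)$* is a random index that equals $i\in\{1,\dots,n\}$ with probability $p_i$, and equals $0$ otherwise.

Since $x\le x+\xi\le x+b$, Lemma 1 also gives
$$\sum_i p_i\frac{x^{opt}_i}{x_i}\ge\frac1{f(x+b)}\qquad\text{if }\varphi=f, \tag{4}$$
$$\sum_ip_i\frac{y_i}{x_i}\le\frac{g(y)}{g(x)}\qquad\text{if }\varphi=g,\ y\ge0, \tag{5}$$
$$\sum_ip_i\ge\frac1{1+\delta}\qquad\text{if }b=\delta x. \tag{6}$$

### 4.2 Approximate Sampling using the Membership Oracle.

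**Lemma 2** *Suppose that $b\ge\delta x/(2n)$ and $0<\eta<1$. Let $A=\ln(4n\|x+b\|_\infty/\min_ix_i)$. With $O(\log(nA/(\delta\eta)))$ queries we can produce an index whose distribution is within total variation distance $\eta$ of a sample for $(\varphi,x,b)$.*

**Proof** Put $h=\ln\varphi$, $\gamma=\eta\delta/(10n^3L)$ and $d^k=(x_1,\dots,x_k,0,\dots,0)$. Draw $\xi$ and set $u=x+\xi$. By (1), $h(u)$ lies in a known interval of length at most $A$. Use bisection to find $\hat h$ with $|\hat h-h(u)|\le\gamma^2$.

Now draw $U$ uniformly from $[0,1]$. Return the least $k\in\{1,\dots,n\}$ such that
$$h(u+\gamma d^k)\ge\hat h+\gamma U,$$
or $0$ if there is none. Ties have probability zero, so each comparison is one query. The left side is nondecreasing in $k$, so binary search applies. This gives the stated number of queries.

Call the output $I$, and let
$$\Delta_k=\frac{h(u+\gamma d^k)-h(u)}\gamma.$$
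As $u\le u+\gamma d^k\le(1+\gamma)u$, we have $0\le\Delta_k\le1$. The event $1\le I\le k$ is the event $U\le\Delta_k+(h(u)-\hat h)/\gamma$. Its probability is therefore within $\gamma$ of $\mathbf E\Delta_k$. Since $u$ has a density and $h$ is locally Lipschitz, Fubini's theorem gives
$$\mathbf E\Delta_k=\frac1\gamma\int_0^\gamma\mathbf E\big[d^k\cdot\nabla h(u+td^k)\big]\,dt.$$

At $t=0$ the integrand is $p_1+\dots+p_k$. By (3), the function $d^k\cdot\nabla h$ takes values in $[0,1]$ at points above $x$. So the integrand differs from its value at $0$ by at most the total variation distance between $u$ and $u+td^k$.

The density (2) is increasing on its support and is at most $2L/b_i$. Shifting it by $tx_i$ therefore changes it by at most $2Ltx_i/b_i\le4\gamma nL/\delta$ in total variation. Adding over the coordinates, we get
$$\big|\Pr(1\le I\le k)-(p_1+\dots+p_k)\big|\le5\gamma n^2L/\delta .$$
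Each of the $n+1$ probabilities is thus correct to within $10\gamma n^2L/\delta$, and the total variation distance is at most $10\gamma n^3L/\delta=\eta$. $\square$

In one run of either algorithm, the number $N$ of samples and the values of $A$ will be bounded by polynomials in $n/\delta$. We take $\eta=1/(100N)$. Then drawing a sample costs $O(L)$ queries, and so does recording a point. Moreover, the run can be coupled with one that uses exact samples, so that the two agree with probability at least $0.99$. We analyze the algorithms with exact samples and add this $0.01$ to the failure probability at the end.

## 5 DESCRIPTION AND ANALYSIS OF THE PARALLEL ALGORITHM.

In this section the coordinates are scaled so that $c=\vec1$. Set
$$\Lambda=\min\{n,\max(\sqrt{nL},24/\delta)\},\qquad B=\lceil nL/\Lambda\rceil,\qquad T=\lceil216\Lambda L/\delta^2\rceil,$$
$$\tau=\frac{\delta}{18\Lambda},\qquad s=\frac\delta{nL},\qquad b=\frac\delta n\vec1 .$$

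> $w\leftarrow\vec1/n$
>
> **repeat** $T$ times
>
> 1. Set $x\leftarrow w+b$ and $\theta_i\leftarrow\Lambda(w_i+1/n)$ for all $i$. Record $x+b$.
> 2. (Test.) Draw $B$ independent samples for $(f,x,b)$ in parallel. Let $N_i$ be the number equal to $i$.
> 3. (Repair.) If $N_i>3B\theta_i$ for some $i\ge1$, take one such $i$ and set $w\leftarrow(w+sE^i)/(1+s)$.
> 4. (Update.) Otherwise draw $B$ fresh samples in parallel, with counts $M_i$. Set
> $$\lambda_i\leftarrow\frac{\tau\min(M_i,18B\theta_i)}{Bx_i},\qquad Z\leftarrow\sum_iw_ie^{\lambda_i},\qquad w_i\leftarrow\frac{w_ie^{\lambda_i}}Z .$$
>
> **return** the cheapest stored point

Figure 1: **Algorithm A**.

The vector $w$ is always a positive probability vector. Thus $x\le2\cdot\vec1$, and Lemma 2 applies. We also have
$$B\theta_i\ge L,\qquad \delta(w_i+1/n)\le x_i\le\theta_i/\Lambda. \tag{7}$$
If $\Lambda=n$, then $\theta_i\ge1$ and no repair ever occurs. So when discussing repairs we may assume
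$$\Lambda^2\ge nL,\qquad\Lambda\ge24/\delta. \tag{8}$$

Call an iteration *successful* if $f(x+b)\ge1/((1+5\delta)\mathrm{OPT})$. The point stored in such an iteration costs at most
$$(1+2\delta)(1+5\delta)e^\delta\,\mathrm{OPT}\le e^{8\delta}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

Let $w^*=x^{opt}/\mathrm{OPT}$, which is a probability vector. We use two potentials,
$$\Psi=\sum_iw_i^*\ln w_i,\qquad \Phi(x)=\mathbf E\ln f(x+\xi).$$
The first starts at $-\ln n$ and is never positive. By (1), the second stays in $[\ln(\delta/n),\ln4]$, an interval of length at most $L$. Monotonicity and homogeneity of $f$ give
$$x'\ge x/Z,\ \ Z\ge1\quad\Longrightarrow\quad\Phi(x')\ge\Phi(x)-\ln Z. \tag{9}$$

### 5.1 The Test.

If $X$ is binomial with parameters $B$ and $p$, then $\mathbf Ee^X\le e^{2Bp}$ and $\mathbf Ee^{-X}\le e^{-Bp/2}$. Hence
$$\Pr(X>2Bp+t)\le e^{-t},\qquad\Pr(X<Bp/2-t)\le e^{-t}. \tag{10}$$
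Call a test *faithful* if
$$Bp_i/2-B\theta_i\le N_i\le2Bp_i+B\theta_i\qquad\text{for all }i.$$
By (7) and (10), a test is unfaithful with probability at most $2ne^{-L}$. After a faithful test, a repair of coordinate $i$ implies $p_i>\theta_i$, and an update implies $p_i\le8\theta_i$ for all $i$.

### 5.2 Updates and Repairs.

**Lemma 3** *An update decreases $\Phi$ by at most $2\tau$. If the iteration is unsuccessful and its test is faithful, the expected increase of $\Psi$ over the fresh samples is at least $2\delta\tau$.*

**Proof** The truncation gives $x_i\lambda_i\le18\tau\theta_i=\delta(w_i+1/n)$. By (7), it follows that $0\le\lambda_i\le1$. Since $w_i\le x_i$, it also follows that $w_i\lambda_i\le\delta(w_i+1/n)$. Finally, $\sum_ix_i\lambda_i\le\tau$. Using $e^\lambda\le1+\lambda+\lambda^2$ on $[0,1]$, we obtain
$$1\le Z\le1+\sum_i\lambda_i\big(w_i+\delta w_i+\delta/n\big)\le1+(1+\delta)\sum_ix_i\lambda_i\le1+(1+\delta)\tau .$$
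The new value of $w+b$ is at least $x/Z$, so the first claim follows from (9).

For the second claim, we have $p_i\le8\theta_i$. Let $X$ be binomial with parameters $B-1$ and $p_i$. Then
$$\mathbf E\min(M_i,18B\theta_i)\ge\mathbf E[M_i;\,M_i\le18B\theta_i]=Bp_i\Pr(1+X\le18B\theta_i).$$
Since $2Bp_i+B\theta_i\le18B\theta_i-1$, the last probability is at least $1-e^{-L}\ge1-\delta$ by (10). Therefore $\mathbf E\lambda_i\ge(1-\delta)\tau p_i/x_i$.

The iteration is unsuccessful, so (4) gives $\sum_iw_i^*p_i/x_i\ge1+5\delta$. The change in $\Psi$ is $\sum_iw^*_i\lambda_i-\ln Z$. Its expectation is at least
$$(1-\delta)(1+5\delta)\tau-(1+\delta)\tau\ge2\delta\tau.\qquad\square$$

The next lemma is the reason for the exponential shape of (2). It ensures that a large partial derivative of $\Phi$ stays large over a distance $s$.

**Lemma 4** *A repair decreases $\Psi$ by at most $s$. After a faithful test, it increases $\Phi$ by at least $s\Lambda/12$.*

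**Proof** The new $w$ is at least $w/(1+s)$, which gives the first claim.

Let $i$ be the repaired coordinate, so that $p_i>\theta_i$. The density of $\xi_i$ is proportional to $e^{t/s}$ on $[0,sL]$. Hence
$$\Pr(\xi_i<s)=\frac{e-1}{e^L-1}\le\frac1{2n}\le\frac{\theta_i}2 .$$
For $0\le t\le s$, the density of $\xi_i+t$ is at least $1/e$ times that of $\xi_i$ everywhere on $[s,sL]$. By (3), $0\le\partial_i\ln f(u)\le1/x_i$ for almost every $u\ge x$. Together with (7), these facts give
$$\mathbf E\,\partial_i\ln f(x+tE^i+\xi)\ge\frac1e\,\mathbf E\big[\partial_i\ln f(x+\xi);\,\xi_i\ge s\big]\ge\frac{p_i-\theta_i/2}{e\,x_i}\ge\frac\Lambda6 .$$
Integrating over $t$, we get $\Phi(x+sE^i)\ge\Phi(x)+s\Lambda/6$. The new value of $w+b$ is at least $(x+sE^i)/(1+s)$. By (9) and (8), $\Phi$ increases by at least $s\Lambda/6-s\ge s\Lambda/12$. $\square$

### 5.3 In the Worst Case.

**Proof of Theorem 1** For the analysis, stop the run just before the move of the first iteration that is successful or has an unfaithful test. If there is no such iteration, stop after all $T$. Let $G$ and $H$ be the numbers of updates and repairs made before stopping.

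Lemmas 3 and 4, together with the ranges of the two potentials, give
$$\frac{s\Lambda}{12}H-2\tau G\le L\quad\text{always}, \tag{11}$$
$$2\delta\tau\,\mathbf EG-s\,\mathbf EH\le\ln n. \tag{12}$$
By (8) and (11), $sH\le\delta L/2+\delta\tau G$. This also holds when $\Lambda=n$, since then $H=0$. Substituting in (12) yields $\delta\tau\,\mathbf EG\le\ln n+\delta L/2\le L$, so
$$\mathbf EG\le\frac{18\Lambda L}{\delta^2}.$$
If repairs can occur, (11) and (8) now give
$$\mathbf EH\le\frac{12(L+2L/\delta)}{s\Lambda}\le\frac{36nL^2}{\Lambda\delta^2}\le\frac{36\Lambda L}{\delta^2}.$$
Thus $\mathbf E(G+H)\le T/4$, and $\Pr(G+H=T)\le1/4$.

The probability that some test is unfaithful is at most $2nTe^{-L}\le434Le^{-3L/4}<0.01$, because $L\ge22$. If every test is faithful and $G+H<T$, some iteration is successful. Allowing for the sampling error, a run therefore fails with probability less than $1/2$.

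An iteration takes $O(BL)$ queries in $O(L)$ rounds. As $B\le2nL/\Lambda$, a run takes $O(nL^3/\epsilon^2)$ queries in $O(\Lambda L^2/\epsilon^2)$ rounds. After the scaling of section 3.1, we perform $\lceil\log_2(1/\kappa)\rceil$ independent runs in parallel and return the cheapest point found. $\square$

### 5.4 With Advantageous Bounds.

The second bound of [10] assumes that we know $x^l>0$ below every point of $K$, and $x^u$ above some optimal point. With $\rho=\|x^u-x^l\|_\infty/\min_ix^l_i$, it is $\tilde O(n^5(\rho/\epsilon)^2)$.

**Corollary 1** *Under these assumptions, $\tilde O(n(\rho/\epsilon)^2)$ queries suffice.*

**Proof** We have $x^u\in K$ and $x^u\le(1+\rho)x^l$. If $\rho\le\epsilon$, return $x^u$. If $\rho\ge1$, apply Theorem 1 with $x^f=x^u$.

Otherwise apply it to $K-(1-\rho)x^l$, with relative error $\epsilon/(2\rho)$ and the translate of $x^u$ as the starting point. Both the optimum of this problem and the cost of the starting point lie between $\rho\,c\cdot x^l$ and $2\rho\,c\cdot x^l$. So the additive error is at most $\epsilon\,c\cdot x^l\le\epsilon\,\mathrm{OPT}$. $\square$

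**Remark 1** Theorem 3(b) is also tight up to logarithmic factors for all $2\le\alpha\le n$. With $c=\vec1$, split the coordinates into $O(n/\alpha)$ blocks of size at most $\lfloor\alpha/2\rfloor$, and allow only vectors that are constant on blocks. Raising each coordinate of $x^{opt}$ to the maximum of its block shows that the optimum grows by a factor of at most $\alpha/2$. Theorem 1 with $\epsilon=1$ then gives factor $\alpha$ with $\tilde O(n/\alpha)$ queries in $\tilde O(\sqrt{n/\alpha})$ rounds.

## 6 A RANDOM WALK FOR MONOTONE NORMS.

When $g$ is unknown, there is no simplex on which to keep our weights. Instead the walk raises a coordinate that helps $f$ whenever it is inside $P$, and lowers a coordinate that contributes to $g$ whenever it is outside. A weak upward drift keeps coordinates from being neglected. Set
$$\beta=\delta^2/n,\qquad T'=\lceil16nL/\delta^2\rceil.$$

> $x\leftarrow\vec1/(4n)$
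>
> **repeat** $T'$ times
>
> 1. Set $x\leftarrow x/(1-\beta)$.
> 2. If $g(x)\le1$, record $x$, draw a sample $I$ for $(f,x,\delta x)$ and set $x_I\leftarrow e^{\delta}x_I$. Otherwise draw a sample $I$ for $(g,x,\delta x)$ and set $x_I\leftarrow e^{-\delta}x_I$. If $I=0$, no coordinate changes.
> 3. Set $x_i\leftarrow\min(x_i,1)$ for all $i$.
>
> **return** the stored point with the largest $\hat f$

Figure 2: **Algorithm B**.

The first iteration records a point, so the output is defined. All coordinates stay between $e^{-\delta T'}/(4n)$ and $2$, so $A$ is polynomially bounded, as section 4.2 requires.

Call an iteration *successful* if, after step 1, $g(x)\le1$ and $f(x)\ge e^{-10\delta}/\mathrm{OPT}$. This is determined by the state at the start of the iteration. If some iteration is successful, the output costs at most
$$1/\hat f\le e^{11\delta}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT},$$
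where the last step uses $11/16<\ln2$.

We compare $x$ with the point
$$y=e^{-6\delta}\left(\frac{x^{opt}}{\mathrm{OPT}}+\frac\delta{2n}\vec1\right).$$
It satisfies $g(y)\le e^{-6\delta}(1+\delta)\le e^{-5\delta}$ and $e^{-L}\le y_i\le1$. Define
$$r_i=\frac{y_i}{x_i},\qquad W=\sum_ir_i,\qquad D=\sum_i(r_i-1-\ln r_i)\ge0 .$$

**Lemma 5** *In an unsuccessful iteration, the expected change of $D$ is at most $-\frac{\delta^2}2(1+W/n)$, where $W$ is evaluated at the start of the iteration.*

**Proof** Step 1 changes $D$ by
$$-\beta W-n\ln(1-\beta)\le-\delta^2W/n+\tfrac32\delta^2.$$
Step 3 does not increase $D$, since $y_i\le1$ means that it moves each affected $r_i$ toward $1$ from below. It remains to show that the expected change in step 2 is at most $-2\delta^2$. Below, $x$ and $r$ denote the values after step 1.

Case 1: $g(x)\le1$. Here $f(x)<e^{-10\delta}/\mathrm{OPT}$, so (4) gives
$$\sum_ip_ir_i\ge\frac{e^{-6\delta}}{(1+\delta)f(x)\,\mathrm{OPT}}\ge e^{3\delta}.$$
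Raising $x_i$ changes $D$ by $\delta-(1-e^{-\delta})r_i\le\delta-\delta e^{-\delta}r_i$. The expected change is at most $\delta-\delta e^{2\delta}\le-2\delta^2$.

Case 2: $g(x)>1$. By (5) and (6), $\sum_ip_ir_i\le e^{-5\delta}$ and $\sum_ip_i\ge e^{-\delta}$. Lowering $x_i$ changes $D$ by $(e^\delta-1)r_i-\delta\le\delta e^\delta r_i-\delta$. The expected change is at most
$$\delta e^{-4\delta}-\delta e^{-\delta}\le-3\delta^2e^{-4\delta}\le-2\delta^2.\qquad\square$$

The initial value of $D$ can be of order $n^2$. The term $W/n$ in Lemma 5 is what keeps the walk nearly linear in length despite this.

**Proof of Theorem 2** At the start of an iteration $x\le\vec1$, so $r_i\ge e^{-L}$ and $D\le W+nL$. Let
$$V(D)=\int_0^D\frac{dt}{1+\max(0,\,t/n-L)} .$$
This function is nonnegative, increasing and concave, and $V'(D)\ge1/(1+W/n)$. By concavity and Lemma 5, each unsuccessful iteration decreases $V(D)$ by at least $\delta^2/2$ in expectation.

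Initially $D\le4n^2+nL$, so
$$V(D)\le nL+n\ln(1+4n)\le2nL.$$
The expected number of iterations performed before the first successful one is therefore at most $4nL/\delta^2\le T'/4$. By Markov's inequality, and allowing for the sampling error, a run fails with probability less than $1/2$.

A run uses $O(T'L)=O(nL^2/\epsilon^2)$ queries. After the scaling of section 3.1, we perform $\lceil\log_2(1/\kappa)\rceil$ independent runs and return the stored point with the largest $\hat f$. $\square$

# Appendices

## A Proof of the Lower Bound on Queries

We prove Theorem 3(a). The argument adapts to up-monotone sets the method of Zhang, Zhang, Qi and Lin [19], who track the posterior mean of a sum of hidden vectors. As in [17], revealing the first violated constraint keeps those vectors independent.

Let $k+1=\lfloor\min(n/6400,\,1/(256\epsilon^2))\rfloor$, so that $k\ge1$ and $k=\Theta(m)$. Let $v_1,\dots,v_k$ be independent and uniform in $\{\pm1\}^n$. For $x\ge\vec1$ define $z(x)\in[-1,1]^n$ by $z_i(x)=\min(x_i,3)-2$. Let
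$$K=\{x\ge\vec1:(\vec1+v_j)\cdot z(x)\ge0\text{ for }j=1,\dots,k\}.$$
Since $\vec1+v_j\ge0$, this set is closed, convex and up-monotone. It contains $x^f=2\cdot\vec1$, and $\nu\le2$. Put $\mu=n/(4\sqrt{k+1})$.

**Lemma 6** *With probability at least $0.9$, $\mathrm{OPT}\le2n-\mu$.*

**Proof** Put $v_0=\vec1$. We first prove a standard estimate of Kashin type: with probability at least $0.9$,
$$\Big\|\sum_{j=0}^k t_jv_j\Big\|_1\ge\frac n4\|t\|_2\qquad\text{for all }t\in\mathcal R^{k+1}. \tag{13}$$
Multiplying the $i$th coordinates of all the $v_j$ by a common random sign does not affect (13). So we may suppose that the columns $a_i=(v_{0i},\dots,v_{ki})$ are independent and uniform in $\{\pm1\}^{k+1}$.

Khintchine's inequality gives $\mathbf E|t\cdot a_i|\ge\|t\|_2/2$. With independent signs $\sigma_i$, the symmetrization and contraction inequalities [12, Chapters 4 and 6] give
$$\mathbf E\sup_{\|t\|_2\le1}\sum_i\big(\mathbf E|t\cdot a_i|-|t\cdot a_i|\big)\le2\,\mathbf E\sup_{\|t\|_2\le1}\sum_i\sigma_i|t\cdot a_i|\le2\,\mathbf E\Big\|\sum_i\sigma_ia_i\Big\|_2\le2\sqrt{n(k+1)}.$$
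The supremum on the left is nonnegative. By Markov's inequality, it is at most $20\sqrt{n(k+1)}\le n/4$ with probability at least $0.9$. This proves (13).

The left side of (13) is the support function of the image of $[-1,1]^n$ under $z\mapsto(v_0\cdot z,\dots,v_k\cdot z)$. That image therefore contains the ball of radius $n/4$ about the origin, and in particular the point $(-\mu,\mu,\dots,\mu)$. If $z$ is a preimage of this point, then $2\cdot\vec1+z$ lies in $K$ and costs $2n-\mu$. $\square$

Let the algorithm make one more query, to check its output, and replace the output by $2\cdot\vec1$ if it is infeasible or costs more than $2n$. Let $x$ be the resulting point, and write $z=z(x)$ and $S=v_1+\dots+v_k$. Feasibility gives
$$S\cdot z\ge-k\,\vec1\cdot z\ge k(2n-\vec1\cdot x)\ge0 .$$
If the algorithm succeeds and the event of Lemma 6 holds, then $\vec1\cdot x\le2n-\mu+2n\epsilon\le2n-\mu/2$. This happens with probability at least $1/2$. Hence
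$$\mathbf E[S\cdot z]\ge\frac{k\mu}4\ge\frac{n\sqrt k}{24}. \tag{14}$$
Fix the algorithm's random choices so that (14) still holds.

We answer a query $x\ge\vec1$ by testing the constraints in the order $j=1,2,\dots$ until one fails. The *transcript* lists the outcomes of all these tests. There are at most $(k+1)^{Q+1}$ transcripts, and the transcript determines $z$.

**Lemma 7** *If $M=\mathbf E[S\mid\text{transcript}]$, then $\mathbf E\|M\|_2^2\le2(Q+1)\ln(k+1)$.*

**Proof** After any number of tests, the tuples $(v_1,\dots,v_k)$ consistent with the outcomes form a product $F_1\times\dots\times F_k$. Let $m_j$ be the average of $F_j$. Each $m_j$ is a martingale starting at $0$. A test changes at most one of them, and its index is determined by the earlier outcomes. So $m_j\cdot m_l$ is a martingale for $j\ne l$, and at the end
$$\mathbf E\|M\|_2^2=\sum_j\mathbf E\|m_j\|_2^2 .$$
By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
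$$e^{\|m_j\|_2^2}\le\frac1{|F_j|}\sum_{v\in F_j}e^{m_j\cdot v}\le\frac{2^n}{|F_j|}\,e^{\|m_j\|_2^2/2}.$$
Thus $\sum_j\|m_j\|_2^2\le2\ln(1/\pi)$, where $\pi=\prod_j(|F_j|/2^n)$ is the probability of the transcript. The expectation of $\ln(1/\pi)$ is the entropy of the transcript, which is at most $(Q+1)\ln(k+1)$. $\square$

Finally, $\mathbf E[S\cdot z]=\mathbf E[M\cdot z]\le(n\,\mathbf E\|M\|_2^2)^{1/2}$. Combining this with (14) and Lemma 7 gives
$$Q+1\ge\frac{nk}{1152\ln(k+1)},$$
which proves Theorem 3(a). $\square$

## B Proof of the Lower Bound on Rounds

We prove Theorem 3(b). Let $i_1,i_2,\dots$ be independent and uniform in $\{1,\dots,n\}$. By averaging, it suffices to consider deterministic algorithms on the random instances below. We may assume that the limits $Q$ and $R$ are respected whatever answers are received.

For the bound on $Q$, let $k=\lfloor n/(2\alpha)\rfloor$, which we may assume is positive. Take
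$$K=\{x\ge0:x_{i_j}\ge1\text{ for }j=1,\dots,k\},\qquad x^f=\vec1.$$
An acceptable output costs at most $\alpha k\le n/2$, so at most half of its coordinates are at least $1$. Any fixed such point is feasible with probability at most $2^{-k}$. There are at most $2^Q$ possible outputs. Hence $2^{Q-k}\ge2/3$, and $Q\ge k-1$.

For the bound on $R$, we hide constraints behind one another by staggering their right-hand sides, following Nemirovski [14]. In our construction each constraint hides a single coordinate. Now let $k=\lfloor\sqrt{n/(9\alpha)}\rfloor$, again assumed positive, and write $\bar x=\frac1n\sum_ix_i$. Define
$$K_t=\Big\{x\ge0:\ \bar x+\frac{x_{i_j}}{4k}\ge2-\frac jk\ \text{ for }j=1,\dots,t\Big\},\qquad K=K_k .$$
Take $x^f=2\cdot\vec1$. The last constraint gives $\mathrm{OPT}\ge1/2$, so $\nu\le4n$. Putting $8k$ in the coordinates $i_1,\dots,i_k$ and $0$ elsewhere gives a feasible point. Thus $\alpha\,\mathrm{OPT}\le8\alpha k^2<n$, and an acceptable output has $\bar x<1$.

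**Lemma 8** *Let $t+\ell\le k$ and condition on $i_1,\dots,i_t$. If $x\ge0$ is fixed and $\bar x\le2-(t+\ell+1)/k$, then $\Pr(x\in K_{t+\ell})\le2^{-\ell}$. Consequently $\Pr(x\in K_{t+\ell}\setminus K)\le2^{-\ell}$ for every fixed $x$.*

**Proof** Under the hypothesis, constraint $j$ requires $x_{i_j}\ge4$ for each $t<j\le t+\ell$. Since $\bar x\le2$, at most half of the coordinates are that large. This gives the first claim. A point of $K_{t+\ell}\setminus K$ violates some constraint $j>t+\ell$, so it satisfies the hypothesis of the first claim. $\square$

Let $\ell=\lceil\log_2(2Q+2)\rceil$, and suppose that $(R+1)\ell+1\le k$. Simulate the algorithm, answering round $r$ according to $K_{r\ell}$. The queries of round $r$ then depend only on $i_1,\dots,i_{(r-1)\ell}$. By Lemma 8, each simulated answer differs from the true one with conditional probability at most $2^{-\ell}$. So the simulation agrees with the real execution except with probability at most $Q2^{-\ell}$.

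The simulated output depends only on $i_1,\dots,i_{R\ell}$. If it has $\bar x<1$, then Lemma 8 with $t=R\ell$ shows that it is feasible with probability at most $2^{-\ell}$. The algorithm therefore succeeds with probability at most $(Q+1)2^{-\ell}\le1/2$, a contradiction. Hence $(R+1)\ell\ge k$, which is the stated bound. $\square$
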